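# The Capacity of Differentially Private Fingerprinting for Real-Valued Databases With Diffuse Priors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A database owner who hands out noisy copies wants them to be private, accurate and traceable. The unbiased scheme DP-Lap of Wang et al. spends a fresh privacy budget on every copy, and its robustness is proved only for a few prescribed attacks. We determine the best asymptotic trade-off when all copies together must satisfy ϵ-entry-level differential privacy. Let each copy have mean squared error V, and let V∗ < V be the variance of the optimal staircase noise. Up to c colluders may use any attack, and one of them must be caught whenever their forgery has mean squared error at most D > V. If their prior on the database is sufficiently diffuse, N entries support exp((C − o(1))N) recipients with vanishing error, where C = −(1/2c) ln(1 − (V − V∗)/(c(D − V∗))). An unbiased scheme attains this rate, and no scheme, even a biased or data-dependent one, exceeds it. We also give explicit finite-length guarantees, including a new detector for the unmodified copies of DP-Lap. For shift-equivariant attacks, our guarantees hold for every fixed database, with no prior.**

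***Index Terms*—Relational database, fingerprinting, differential privacy, collusion, capacity.**

## I. Introduction

An owner who gives a numerical table to many recipients faces two risks. The recipients may infer sensitive entries, and they may pass the table on. A differentially private fingerprinting scheme (DPFS) meets both risks with noise that hides the entries and also identifies the recipient. Collusion threatens both functions, because recipients who pool their copies can average the noise away.

Wang et al. [1] proposed DP-Lap, an unbiased DPFS for real-valued data. Each copy carries independent Laplace noise and satisfies ϵ-entry-level differential privacy (DP). Their results leave three gaps. First, $n$ copies together are only $n\epsilon$-private. Second, robustness is proved for independent noise, averaging and random interleaving, with failure bounds that decay only as $1/N$ in the number $N$ of entries. Third, nothing indicates how robust a DPFS could be at a given privacy and accuracy.

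**Design Goals and Approach:** We seek one privacy budget for all copies, robustness against every attack that leaves the data useful, and a proof of optimality. The guiding observation is that the average of jointly private copies is itself private. Its mean squared error (MSE) therefore cannot fall below the variance $V_*$ of the best private noise. If each copy has MSE $V$, only the excess $V-V_*$ is left for telling the recipients apart. Our scheme adds one optimal privacy noise shared by everyone and spends the excess on Gaussian fingerprints. The main work is to show that no other design does better.

Our contributions are as follows. Here $c\ge2$ bounds the number of colluders, $D>V>V_*$ bounds the MSE of a useful forgery, and $\delta$ is the error probability. The robustness guarantees need either a sufficiently diffuse prior on the database or a shift-equivariant attack (Section III-B).

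1) We prove that the capacity of jointly private fingerprinting, the supremum of the rates $(\ln n)/N$ attainable with vanishing error, is
$$C=-\frac1{2c}\ln\Big(1-\frac{V-V_*}{c\,(D-V_*)}\Big)\tag{1}$$
for every fixed $c$ (Theorem 7). Requiring privacy only for every $\ell\ge2$ copies gains at most a factor $\ell/(\ell-1)$.

2) Our scheme is unbiased and can have exactly the MSE of DP-Lap, while its total privacy loss is $\epsilon$ instead of $n\epsilon$. With a linear-time detector, $16c^2\frac{D}{V-V_*}\ln\frac n\delta$ entries suffice (Theorems 1–3).

3) For the unmodified copies of DP-Lap, we give a detector that withstands arbitrary attacks with $32c^2\frac DV\ln\frac n\delta$ entries (Theorem 4). Its rate is within a factor 32 of that of any scheme with the same MSE, private or not.

## II. Related Work and Background

### A. Privacy-Preserving Database Fingerprinting

Ji et al. [2] introduced entry-level DP and obtained it by randomizing low-order bits. Zhang et al. [3] added collusion-resistant codes, and Hu et al. [4] encoded fingerprints in noise variances. DP-Lap [1] is the closest scheme to ours. Sanitizing once and then fingerprinting, so that privacy loss does not accumulate, was used by Jiang et al. [5] for trajectories. We adopt that architecture, with the staircase noise of Geng and Viswanath [6]. Two-stage designs are criticized in [1], [2] for wasting utility. In our model, such a design turns out to be optimal under joint privacy. We know of no earlier capacity theorem for a DPFS.

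### B. Attacks

The robustness analysis in [1] treats unbiased independent noise, mean collusion (averaging) and probability collusion (taking each entry from a random colluder). Hybrids of these are tested experimentally. Our upper bound uses one such hybrid, averaging followed by Gaussian noise. Ergün et al. [7] used it to limit the collusion resistance of watermarks.

### C. Collusion Codes

Under the marking assumption, the codes of Tardos [8] have length $O(c^2\log(n/\delta))$. For real-valued signals, Gaussian fingerprints and normalized correlation go back to Cox et al. [9], and Kilian et al. [10] proved collusion resistance of the same order for Gaussian hosts. Y. Wang and Moulin [11] studied the capacity of Gaussian fingerprinting games, and (1) has the multiple-access form familiar from that work. Our joint detector is a version of Moulin's penalized mutual information decoder [12], [13]. For converses over finite alphabets, see [13], [14]. None of these works imposes a privacy constraint.

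The building blocks of our scheme are thus known. What is new is the exact trade-off under privacy and the analysis behind it, in particular a self-contained converse for catching a single colluder. The proof of Theorem 4 combines the exponential moments of [8] with the integration by parts used in tracing attacks [15], [16].

## III. Privacy Model and Threat Model

Primary keys are public and unchanged. We list the other entries as a vector $R\in\mathbb R^N$. The norm $\|\cdot\|$ is Euclidean, and $[n]=\{1,\dots,n\}$.

**TABLE I. Notations**

| Symbol | Description |
|---|---|
| $N,\ n,\ c$ | numbers of entries, recipients and colluders, $n\ge c\ge2$ |
| $R,\ X_j,\ Y$ | database, copy of recipient $j$, forgery |
| $\epsilon,\ \Delta,\ b$ | privacy budget, sensitivity, $b=\Delta/\epsilon$ |
| $V_*<V<D$ | optimal noise variance, MSE of a copy, largest MSE of a useful forgery |
| $\sigma^2$ | $V-V_*$ |
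| $\delta,\ \theta$ | error probability in $(0,1)$, $\theta=\sqrt{2\ln(n/\delta)}$ |

### A. Privacy Model

*Definition 1 (Entry-level DP [1], [2]):* Two databases are neighbors if they differ in one entry, by at most $\Delta$. A mechanism $\mathcal M$ is ϵ-entry-level DP if $\Pr[\mathcal M(R)\in\mathcal B]\le e^\epsilon\Pr[\mathcal M(R')\in\mathcal B]$ for all neighbors $R,R'$ and measurable sets $\mathcal B$.

*Definition 2 (Scheme):* A scheme maps $R$ randomly to copies $X_1,\dots,X_n\in\mathbb R^N$ and a secret key. Its detector sees $R$, the key and $Y$, and returns a recipient or $\bot$. The scheme has *MSE $V$* if $\mathbb E\|X_j-R\|^2\le NV$ for all $R$ and $j$. It is *$\ell$-private* if any $\ell$ copies together are ϵ-entry-level DP, and *jointly private* if it is $n$-private.

Let $\mathcal P_\epsilon$ be the set of laws $P$ on $\mathbb R$ with $P(\mathcal B)\le e^\epsilon P(\mathcal B+d)$ for all measurable $\mathcal B$ and $|d|\le\Delta$.

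*Fact 1 (Geng and Viswanath [6, Secs. III–IV]):* The least second moment of a law in $\mathcal P_\epsilon$ is
$$V_*=\Delta^2\,\frac{1+\cosh^{2/3}(\epsilon/2)}{4\sinh^2(\epsilon/2)}.$$
It is attained by a staircase density $p(z)\propto e^{-\epsilon\lfloor |z|/\Delta+1-\gamma_*\rfloor}$, for a suitable $\gamma_*\in[0,1]$.

Lazarević's inequality $\cosh x<(\sinh x/x)^3$, together with $\sinh x>x$, gives $V_*<2b^2$ for every $\epsilon>0$. So the MSE $V=2b^2$ of DP-Lap is always an admissible choice.

### B. Threat Model

An *attack* by a coalition $S\subseteq[n]$ is any randomized map from $(X_j)_{j\in S}$ to a forgery $Y\in\mathbb R^N$. It may be biased, nonlinear and dependent across entries. A coalition that already knows $R$ can publish it without using its copies, so some assumption about its uncertainty is unavoidable.

*Definition 3 (Diffuse prior):* A density $\pi$ on $\mathbb R^N$ is $\tau$-diffuse if $\pi(x+d)\le e^{\|d\|_1/\tau}\pi(x)$ for all $x,d$.

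For example, $R$ may be an arbitrarily correlated vector known to the coalition, plus independent Laplace deviations of scale $\tau$. Adding an independent vector preserves $\tau$-diffuseness, and so does conditioning on some of the entries.

*Definition 4 (Robustness):* A scheme is $(c,D,\tau,\delta)$-robust if, for every $\tau$-diffuse law of $R$ and every attack by a coalition $S$ with $|S|\le c$, each of the following events has probability at most $\delta$:

- a *false hit*: the detector returns a recipient outside $S$;
- an *escape*: the detector returns $\bot$ although $\|Y-R\|^2\le ND$.

*Definition 5 (Capacity):* Fix $\epsilon,\Delta,c,V,D$. A rate $r>0$ is achievable if, for some finite $\tau$ and all large $N$, there are $(c,D,\tau,\delta_N)$-robust schemes with MSE $V$, $n\ge e^{rN}$ and $\delta_N\to0$. The capacity of a class of schemes is the supremum of its achievable rates.

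An attack is *shift-equivariant* if adding one vector to all its inputs adds that vector to its output. The noise, collusion and hybrid attacks of [1] have this property, as does the entrywise median. For such attacks on the schemes below, the joint law of $Y-R$ and the detector's output does not depend on $R$. Our guarantees then hold for every fixed database.

## IV. Proposed Scheme

### A. Overview

The owner sanitizes the database once and keeps the sanitized version secret. Each recipient receives it with an individual Gaussian fingerprint. We give a fast detector that scores recipients separately and a joint detector that attains capacity.

### B. Fingerprint Generation

**Algorithm 1** Fingerprint Generation

1. Draw $Z\in\mathbb R^N$ with i.i.d. entries of density $p$, and set $H=R+Z$.
2. Draw independent $W_1,\dots,W_n\sim\mathcal N(0,\sigma^2I_N)$.
3. Give $X_j=H+W_j$ to recipient $j$. Keep $Z,W_1,\dots,W_n$ as the key.

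**Theorem 1:** For every $n$, Algorithm 1 is jointly private, $\mathbb EX_j=R$, and $\mathbb E\|X_j-R\|^2=NV$.

*Proof:* Since $p\in\mathcal P_\epsilon$, the map $R\mapsto H$ is ϵ-entry-level DP. The tuple of all copies is a post-processing of $H$. The two noises are independent and centered, with variances $V_*$ and $\sigma^2$. ∎

### C. Fingerprint Detection

**Algorithm 2** Correlation Detection, with reference $Q\in\{R,H\}$

1. Set $E=Y-Q$. If $E=0$, return $\bot$.
2. Give recipient $j$ the score $\langle E,W_j\rangle/(\sigma\|E\|)$.
3. Return a recipient whose score exceeds $\theta$, or $\bot$ if there is none.

**Algorithm 3** Joint Detection, with penalty $r'>0$

1. Set $E=Y-H$. For $T\subseteq[n]$, let $d(T)$ be the distance from $E$ to $\operatorname{span}\{W_j:j\in T\}$, so that $d(\emptyset)=\|E\|$.
2. Minimize $d(T)e^{r'|T|}$ over $|T|\le c$, breaking ties toward smaller sets.
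3. Return a member of the minimizer, or $\bot$ if it is empty.

### D. False Hit

**Theorem 2:** Fix any database and any attack. Algorithm 2 has false-hit probability at most $\delta$, whatever the coalition size. If $c$ and $0<r<r'$ are fixed, $|S|\le c$ and $n=\lceil e^{rN}\rceil$, then Algorithm 3 has false-hit probability at most $N^{O(1)}e^{-(r'-r)N}$.

*Proof:* An innocent fingerprint is independent of $E$. Given $E\ne0$, its score is standard normal and exceeds $\theta$ with probability at most $e^{-\theta^2/2}=\delta/n$.

For Algorithm 3, suppose the minimizer is $T_0\cup T_1$, where $T_0\subseteq S$ and $T_1$ consists of $k\ge1$ innocent recipients. Then $d(T_0\cup T_1)<e^{-r'k}d(T_0)$, and in particular $d(T_0)>0$. Fix such a pair of sets and condition on everything except the fingerprints in $T_1$. Their projections onto the orthogonal complement of $\operatorname{span}\{W_j:j\in T_0\}$ span a uniformly random $k$-dimensional subspace. Hence $d(T_0\cup T_1)^2/d(T_0)^2$ has the Beta$(\alpha,k/2)$ law, with $\alpha=(N-|T_0|-k)/2$. It is below $x=e^{-2r'k}$ with probability at most
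$$\frac{\Gamma(\alpha+k/2)}{\Gamma(\alpha+1)\Gamma(k/2)}\cdot\frac{x^\alpha}{\sqrt{1-x}}\le N^{O(1)}e^{-r'kN}.$$
Sum over at most $2^cn^k$ pairs for each $1\le k\le c$. ∎

### E. Complexity Analysis

Generation takes $O(N)$ operations per copy. Algorithm 2 takes $O(nN)$ operations, and Algorithm 3 takes $O(c^2n^cN)$. Our statements assume exact real arithmetic and true randomness.

## V. Robustness Analysis

When bounding escapes we may assume $|S|=c$, since a coalition can ignore some of its copies. Write $\bar W=\frac1c\sum_{j\in S}W_j$, $w=\|\bar W\|$ and $s^2=\sigma^2/c$.

### A. Robustness at Finite Length

The first lemma shows that a forgery close to the reference must point partly along the coalition's mean fingerprint.

**Lemma 1:** Use Algorithm 1 with a $\tau$-diffuse prior. Let $Q\in\{R,H\}$, $E=Y-Q$, $u>0$ and $\lambda=s^2\sqrt N/\tau+su$. For every attack, outside an event of probability at most $e^{-u^2/2}$, the inequality $w>\lambda$ implies $E\neq0$ and
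$$\frac{\langle E,\bar W\rangle}{\|E\|\,w}\ \ge\ \frac w{\|E\|}-\frac{\lambda}{\sqrt{w^2-\lambda^2}}.\tag{2}$$

**Theorem 3:** Let $B\ge\sigma^2$, $\tau\ge10\sqrt B$ and $N\ge16c^2(B/\sigma^2)\ln(n/\delta)$. For every $\tau$-diffuse prior and every attack by at most $c$ recipients,
$$\Pr\big[\text{Algorithm 2 returns }\bot\text{ and }\|Y-Q\|^2\le NB\big]\le\delta.$$
In particular, $Q=R$ and $B=D$ give a $(c,D,\tau,\delta)$-robust scheme.

Both results are proved in Appendix A. An owner who has already issued DP-Lap copies can obtain a similar guarantee by changing only the detector.

**Theorem 4:** Let $X_j-R$ have i.i.d. Laplace entries of scale $b$, independently over $j$, as in [1]. Run Algorithm 2 with $Q=R$ and the scores $\langle E,\operatorname{sgn}(X_j-R)\rangle/\|E\|$. If $D\ge2b^2$, $\tau\ge10\sqrt D$ and $N\ge16c^2(D/b^2)\ln(n/\delta)$, the resulting scheme is $(c,D,\tau,\delta)$-robust.

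The proof is in Appendix B. Both theorems also cover the deletion of entries chosen independently of the data and the copies. One conditions on all data and noise at the deleted positions and lets $N$ count the surviving entries.

### B. Achievable Rates

Under a diffuse prior, the coalition cannot remove the shared noise. That noise uses up $V_*$ of its distortion allowance.

**Lemma 2:** Use Algorithm 1. For every $\eta>0$ and all sufficiently large $\tau$,
$$\Pr\big[\|Y-R\|^2\le ND\ \text{ and }\ \|Y-H\|^2>N(D-V_*+\eta)\big]\to0$$
as $N\to\infty$, uniformly over $\tau$-diffuse priors and attacks by $c$ recipients.

The proof is in Appendix C.

**Theorem 5:** Algorithms 1 and 3 achieve every rate below $C$. Algorithms 1 and 2, with $Q=H$, achieve every rate below
$$C_1=\frac{\sigma^2}{2c^2(D-V_*)}\ \ge\ \Big(1-\frac1c\Big)C.$$

*Proof:* Take $n=\lceil e^{rN}\rceil$. Theorem 2 bounds false hits, so it remains to bound escapes. Apply Lemma 1 with $Q=H$ and $u=N^{1/4}$. In probability, $w/\sqrt N\to s$ and $\lambda/w\to s/\tau$. Fix $0<\rho<s/\sqrt{D-V_*}$. Take $\eta$ small and then $\tau$ large in Lemma 2. Then (2) shows that, outside an event of probability $o(1)$,
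$$\|Y-R\|^2\le ND\quad\Longrightarrow\quad E\ne0\ \text{ and }\ \langle E,\bar W\rangle\ge\rho\,\|E\|\,w .$$

For Algorithm 3, choose $r<r'<C$. Since $e^{-2cC}=1-s^2/(D-V_*)$, we can choose $\rho$ with $1-\rho^2<e^{-2cr'}$. The vector $\bar W$ lies in the span of the coalition's fingerprints, so $d(S)\le\sqrt{1-\rho^2}\,\|E\|<e^{-cr'}d(\emptyset)$. The minimizer is therefore nonempty.

For Algorithm 2, take $\delta=1/N$, so that $\theta=\sqrt{(2r+o(1))N}$. The colluders' average score is at least $\rho w/\sigma=(\rho/\sqrt c+o(1))\sqrt N$. If $r<C_1$, we can choose $\rho$ with $\rho^2/c>2r$, and some score exceeds $\theta$.

Finally, $-\ln(1-x)\le x/(1-x)$ and $\sigma^2\le D-V_*$ give $C\le\frac c{c-1}C_1$. ∎

### C. An Upper Bound for All Schemes

The converse uses three lemmas, proved in Appendix D. The first turns Fact 1 into a high-probability bound for arbitrary mechanisms.

**Lemma 3:** For every $\eta>0$ there is $M$ with the following property. If $R$ has i.i.d. Laplace entries of scale $\tau\ge M\Delta$, and $\mathcal M:\mathbb R^N\to\mathbb R^N$ is ϵ-entry-level DP, then
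$$\Pr\big[\|\mathcal M(R)-R\|^2\le N(V_*-\eta)\big]\le e^{-N\eta^2/(2M^2)}.$$

The second finds a large set of recipients on which the distortion caused by averaging is predictable.

**Lemma 4:** For $L,\gamma>0$ there is $\kappa(L,\gamma)>0$, independent of the dimension, with the following property. Every finite family of vectors of squared norm at most $L$ has a subfamily, of relative size at least $\kappa$, whose covariance matrix has all eigenvalues at most $\gamma$.

A detector need only name one colluder, which by itself conveys about $\ln n$ nats. The third lemma recovers the missing factor $c$: under an additive attack, whoever can catch one colluder can catch them all.

**Lemma 5:** Fix $c$, and consider a sequence of finite families of vectors $(x_j)_{j\in U}$ with $|U|\to\infty$. Let $J_1,\dots,J_c$ be i.i.d. uniform on $U$, let $G$ be an independent noise vector, and let $Y=\sum_ix_{J_i}+G$. If some function of $Y$ lies in $\{J_1,\dots,J_c\}$ with probability $1-o(1)$, then some function of $Y$ equals the multiset $\{J_1,\dots,J_c\}$ with probability $1-o(1)$.

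For $x\ge0$, define
$$F(x)=\frac1{2c}\ln\Big(1+\frac{x}{c(D-V)+(c-1)x}\Big).$$
This function is increasing and concave, with $F(0)=0$ and $F(\sigma^2)=C$.

**Theorem 6:** Every achievable rate $r$ satisfies $r\le F(V)$. If the schemes are $\ell$-private for a fixed $\ell\ge2$, then $r\le F\big(\frac{\ell}{\ell-1}\sigma^2\big)$.

*Proof:* We treat the private case first. Fix $0<\eta<(D-V)/4$ and put $L=V+2\eta$. Give $R$ i.i.d. Laplace entries, with a fixed scale that is at least the $\tau$ of Definition 5 and large enough for Lemma 3. Put $u_j=(X_j-R)/\sqrt N$.

*Step 1: Fixing the owner's randomness.* Let $J_1,J_2,\dots$ be i.i.d. uniform on $[n]$. For each $a$ in the finite grid $\eta\mathbb Z\cap(0,D]$, consider the attack
$$Y_a=\frac1c\sum_{i=1}^cX_{J_i}+\sqrt a\,G,\qquad G\sim\mathcal N(0,I_N).$$
The following events have probability $o(1)$:

(i) for some $a$ in the grid, $\|Y_a-R\|^2\le ND$ but the detector applied to $Y_a$ returns no member of $\{J_1,\dots,J_c\}$;

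(ii) $\|\frac1\ell\sum_{i\le\ell}u_{J_i}\|^2\le V_*-\eta$.

For (i) this is robustness. For (ii) it is Lemma 3, applied to a function of at most $\ell$ copies.

By Markov's inequality, $\frac1n\sum_j\|u_j\|^2\le V+\eta$ with probability at least $\eta/(V+\eta)$. For large $N$ we can therefore fix $R$, the copies, the key and the detector's coins so that this inequality holds, and (i) and (ii) have conditional probability at most some $e_N\to0$. From now on only the $J_i$ and $G$ are random.

*Step 2: Restricting the recipients.* At least a fraction $\eta/L$ of the recipients satisfy $\|u_j\|^2\le L$. Apply Lemma 4 to them, obtaining a set $U$. Let $\gamma=\gamma_N$ tend to zero so slowly that $|U|\ge n/N$ and $e_N(n/|U|)^{c+\ell}\to0$. Now draw the $J_i$ uniformly from $U$. Events (i) and (ii) still have probability $o(1)$.

Let $\mu$ and $\Sigma$ be the mean and covariance of $u_{J_1}$. Put $q=\operatorname{tr}\Sigma$ and $x=L-\|\mu\|^2$. Since $\|\mu\|^2+q\le L$, we have $0\le q\le x\le L$.

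*Step 3: Using privacy.* The squared norm in (ii) has expectation $\|\mu\|^2+q/\ell$. As (ii) has probability $o(1)$, for large $N$ we get $L-x+x/\ell\ge V_*-2\eta$. That is,
$$x\le\frac{\ell}{\ell-1}(\sigma^2+4\eta).\tag{3}$$

*Step 4: Choosing the attack.* The product $\langle u_{J_1},u_{J_2}\rangle$ has mean $\|\mu\|^2$ and variance $2\mu^{\mathsf T}\Sigma\mu+\operatorname{tr}\Sigma^2\le2\gamma L\to0$. Expanding the square shows that, with probability $1-o(1)$,
$$\|Y_a-R\|^2/N\le L/c+(1-1/c)\|\mu\|^2+a+\eta=L-(1-1/c)x+a+\eta.$$
The number $a_*=D-L+(1-1/c)x$ lies in $(2\eta,D]$. Choose the grid point $a\in(a_*-2\eta,\,a_*-\eta]$. Then $\|Y_a-R\|^2\le ND$ with probability $1-o(1)$. Since (i) is unlikely, the detector names a colluder with probability $1-o(1)$.

*Step 5: Counting information.* By Lemma 5, $Y_a$ determines a list of at most $c!$ tuples that contains $(J_1,\dots,J_c)$ with probability $1-o(1)$. The average of the $c$ copies has total variance $Nq/c$. Fano's inequality and the Gaussian maximum-entropy bound give
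$$(1-o(1))\,c\ln|U|-\ln(2\,c!)\ \le\ I(J_1,\dots,J_c;Y_a)\ \le\ \frac N2\ln\Big(1+\frac q{ca}\Big).$$
Here $\ln|U|\ge rN-\ln N$, and
$$\frac q{ca}\le\frac{x}{c(D-V-4\eta)+(c-1)x}.$$
The right side increases with $x$. Insert (3), let $N\to\infty$, and then let $\eta\to0$. This proves the private bound. Without privacy, omit (ii) and Step 3, and use $x\le L$. ∎

### D. Optimal Robustness

**Theorem 7 (Main theorem):** Let $\epsilon,\Delta>0$, $c\ge2$ and $D>V>V_*$. In the sense of Definition 5, the capacity of jointly private schemes equals the number $C$ in (1), and every smaller rate is achieved by an unbiased scheme. For fixed $\ell\ge2$, the capacity of $\ell$-private schemes lies between $C$ and $\frac\ell{\ell-1}C$.

*Proof:* Theorems 1 and 5 give the lower bounds. By Theorem 6 and concavity, $\ell$-private schemes have rate at most $F(\frac\ell{\ell-1}\sigma^2)\le\frac\ell{\ell-1}C$. Jointly private schemes are $\ell$-private for every $\ell$, so we may let $\ell\to\infty$. ∎

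## VI. Comparison and Analysis

This section compares proved guarantees; we ran no experiments.

DP-Lap tests $2m$ groups of entries. With its recommended threshold $2b$, each group has about $N/(2e^2m)$ entries. Summing the per-group bound of [1, Sec. V-B] bounds the failure probability under probability collusion by about $2e^2m^2c(c-1)/N$. Its stated false-hit rate of $2^{-2m}$ per recipient calls for $m=\Theta(\log(n/\delta))$. Table II compares the resulting length with ours.

**TABLE II. Guarantees for Unbiased Copies With MSE $V=2b^2$**

| Scheme | Loss for $n$ copies | Attacks | Sufficient $N$ |
|---|---|---|---|
| DP-Lap [1] | $n\epsilon$ | probability collusion | $O(c^2\delta^{-1}\log^2\frac n\delta)$ |
| Theorem 4 | $n\epsilon$ | all with MSE at most $D$ † | $32c^2\frac DV\ln\frac n\delta$ |
| Theorem 3 | $\epsilon$ | all with MSE at most $D$ † | $16c^2\frac D{V-V_*}\ln\frac n\delta$ |
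| Theorem 7 | $\epsilon$ | all with MSE at most $D$ † | $(1+o(1))\frac{\ln n}C$ as $n,\tau\to\infty$, with error $o(1)$ |

† For a sufficiently diffuse prior, or for every database if the attack is shift-equivariant.

Theorem 4 achieves every rate below $V/(32c^2D)$, while $F(V)\le V/(c^2D)$. This gives the factor 32 stated in the introduction.

For a numerical example, take the hybrid setting of [1]: $\epsilon=1$, $\Delta=2.5$, eight colluders, and attack noise of Laplace scale 2. Then $V=12.5$ and $\sigma^2\approx0.512$. Probability collusion followed by this noise has MSE 20.5 relative to $R$ and about 8.51 relative to $H$, so we take $D=21$ and $B=9$. For $n=10^6$ and $\delta=10^{-9}$, Theorem 4 needs $1.2\times10^5$ entries. Theorem 3 with $Q=H$ needs $6.3\times10^5$ entries, and keeps the total privacy loss of all the copies at 1. The smallest dataset in [1] has about $1.2\times10^7$ entries.

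## VII. Conclusion

For real-valued databases with diffuse priors and squared-error distortion, we determined the capacity of jointly private fingerprinting for every coalition size. Privacy consumes exactly $V_*$ of each copy's error, and only the remainder helps to identify recipients. Shared staircase noise with individual Gaussian fingerprints uses that remainder optimally.

**Future work:** Our capacity is a limit over increasingly diffuse priors. Its value at a fixed $\tau$, or for bounded or categorical attributes, is not determined here. Other open questions are the exact capacity when only single copies must be private, and whether near-linear-time detection can close the gap between $C_1$ and $C$.

## Appendix A: Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1:* Put $P=Q+\bar W$. Let $\mathcal G$ be generated by $P$, the differences $W_j-\bar W$ for $j\in S$, the attack's coins and, if $Q=R$, also $Z$. The coalition's copies are $\mathcal G$-measurable, and hence so is $A=Y-P=E-\bar W$.

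The mean of i.i.d. Gaussian vectors is independent of their differences from it. So, given $\mathcal G$, the vector $\bar W$ has density proportional to $g(P-v)e^{-\|v\|^2/(2s^2)}$ in $v$, where $g$ is the $\tau$-diffuse density of $Q$. For a $\mathcal G$-measurable unit vector $e$ and $t>0$, completing the square gives
$$\mathbb E[\exp(-t\langle e,\bar W\rangle)\mid\mathcal G]=\exp\Big(\frac{t^2s^2}2\Big)\frac{\int g(P-v+ts^2e)\exp(-\|v\|^2/2s^2)\,dv}{\int g(P-v)\exp(-\|v\|^2/2s^2)\,dv}.$$
The ratio is at most $\exp(ts^2\sqrt N/\tau)$, because $\|e\|_1\le\sqrt N$. Take $e=A/\|A\|$ and $t=u/s$. Markov's inequality shows that
$$\langle A,\bar W\rangle\ge-\lambda\|A\|\tag{4}$$
fails with probability at most $\exp(-u^2/2)$. When $A=0$, (4) is trivial.

Assume (4) and $w>\lambda$. Write $A=\alpha\bar W/w+A_\perp$ with $A_\perp\perp\bar W$. Since $A_\perp$ is also the component of $E$ orthogonal to $\bar W$, we have $\|A_\perp\|\le\|E\|$. If $\alpha<0$, then (4) gives $\alpha^2w^2\le\lambda^2(\alpha^2+\|A_\perp\|^2)$. In all cases, therefore,
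$$\frac{\langle E,\bar W\rangle}{w}=w+\alpha\ge w-\frac{\lambda\|E\|}{\sqrt{w^2-\lambda^2}}.$$
This excludes $E=0$ and proves (2). ∎

*Proof of Theorem 3:* The hypothesis says $(\sigma/c)\sqrt{N/B}\ge\sqrt8\,\theta$, which implies $\theta\le\sqrt{N/32}$. We use the bound $\Pr[\chi_N^2\le N-2\sqrt{Nx}]\le e^{-x}$ [17] with $x=\theta^2/2$, and Lemma 1 with $u=\theta$. Outside an event of probability $2\delta/n\le\delta$, we have $w^2\ge\frac34s^2N$ and the conclusion of Lemma 1.

Next, $\lambda/(s\sqrt N)=s/\tau+\theta/\sqrt N\le0.28$. Hence $w>\lambda$ and $(1-\lambda^2/w^2)^{-1/2}\le1.06$. If $\|E\|^2\le NB$, then (2) bounds the colluders' average score from below by
$$\frac1\sigma\Big(\frac{w^2}{\|E\|}-1.06\lambda\Big)\ge(0.75-0.106)\frac\sigma c\sqrt{\frac NB}-\frac{1.06\,\theta}{\sqrt c}\ge(1.82-0.75)\,\theta>\theta.$$
So Algorithm 2 does not return $\bot$. ∎

## Appendix B: Proof of Theorem 4

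The signs of an innocent recipient are independent, uniform and independent of $E$. Hoeffding's inequality bounds the false-hit probability by $ne^{-\theta^2/2}=\delta$.

For escapes, take $|S|=c$. Let $\Psi_i=\frac1c\sum_{j\in S}\operatorname{sgn}(X_{j,i}-R_i)\in[-1,1]$, and put
$$t=\frac b{4cD},\qquad\rho=\frac{bt}c\le\frac1{32},\qquad\nu=\frac b{c\tau}.$$
The assumption on $\tau$ gives $\nu^2\le\rho/25$.

Let $\mathbb E_i$ denote expectation given the coalition's copies, its coins and $R_1,\dots,R_{i-1}$. Under this conditioning $Y$ is fixed, and $R_i$ has a density
$$f(v)\propto\exp\Big(h(v)-\sum_{j\in S}|X_{j,i}-v|/b\Big),$$
where $h$ is $1/\tau$-Lipschitz. Thus $f'/f=h'+c\Psi_i/b$ almost everywhere. Put $y=tE_i=t(Y_i-R_i)$ and $g(y)=e^{-y^2}\sinh y$. Integration by parts gives $\mathbb E_i[g(y)f'/f]=t\,\mathbb E_ig'(y)$, and so
$$\mathbb E_i[g(y)\Psi_i]\ge\rho\,\mathbb E_ig'(y)-\nu\,\mathbb E_i|g(y)|.$$
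By convexity, $e^{-y\Psi_i}\le\cosh y-\Psi_i\sinh y$. Therefore
$$\mathbb E_ie^{-y\Psi_i-y^2}\le\mathbb E_i\Big[e^{-y^2}\big((1-\rho)\cosh y+2\rho y\sinh y+\nu|\sinh y|\big)\Big].$$
Use $|\sinh y|\le|y|\cosh y$, $\nu|y|\le\nu^2+y^2/4$ and $\cosh y\le e^{y^2/2}$. The expression in square brackets is at most
$$e^{-y^2/2}\big(1-0.96\rho+\tfrac5{16}y^2\big)\le(1-0.96\rho)\,e^{-y^2/2}(1+y^2/2)\le e^{-0.96\rho}.$$
Iterating over $i$ gives $\mathbb E\exp(-t\langle E,\Psi\rangle-t^2\|E\|^2)\le e^{-0.96\rho N}$.

An escape implies $\langle E,\Psi\rangle\le\theta\|E\|$ and $t\|E\|\le z$, where $z=t\sqrt{ND}$. We have $\rho N=4z^2$, and the hypothesis on $N$ says $z^2\ge\theta^2/2$. By Markov's inequality, the escape probability is at most
$$\exp(\theta z+z^2-3.84z^2)\le e^{-z^2}\le\delta.\qquad∎$$

## Appendix C: Proof of Lemma 2

Use $P$, $\mathcal G$ and $A$ from Appendix A, with $Q=H$. We have
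$$\|Y-R\|^2=\|Y-H\|^2+\|Z\|^2+2\langle\bar W,Z\rangle+2\langle A,Z\rangle.\tag{5}$$
In probability, $\|Z\|^2/N\to V_*$, $\langle\bar W,Z\rangle/N\to0$ and $\|Z+\bar W\|^2/N\to V_*+s^2<D$. These limits involve neither the prior nor the attack. Outside an event of probability $o(1)$, the bound $\|Y-R\|^2\le ND$ thus implies $\|A\|\le2\sqrt{ND}$.

Given $\mathcal G$, the density of $Z$ is proportional to $g_0(P-z)\prod_ip(z_i)$, where $g_0$ is the $\tau$-diffuse density of $R+\bar W$. Given also $Z_1,\dots,Z_{i-1}$, the density of $Z_i$ is proportional to $p(z)e^{h(z)}$, with $h(0)=0$ and $h$ $1/\tau$-Lipschitz. Its ratio to $p(z)$ lies between
$$e^{-|z|/\tau}\big/\mathbb Ee^{|Z_1|/\tau}\qquad\text{and}\qquad e^{|z|/\tau}\big/\mathbb Ee^{-|Z_1|/\tau}.$$
Put $\beta=\eta/(16\sqrt D)$. The density $p$ is centered and has exponential tails. By dominated convergence, for large $\tau$ every such conditional law has mean in $[-\beta,\beta]$ and second moment at most $2V_*$.

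Given $\mathcal G$, the sum $\langle A,Z\rangle$ is thus a term of absolute value at most $\beta\sqrt N\|A\|$ plus a martingale of variance at most $2V_*\|A\|^2$. By Chebyshev's inequality, $\langle A,Z\rangle\ge-2\beta\sqrt N\|A\|$ except with probability $2V_*/(\beta^2N)$. When $\|A\|\le2\sqrt{ND}$, this gives $2\langle A,Z\rangle\ge-\eta N/2$. Substituting in (5) proves the lemma. ∎

## Appendix D: Proofs of Lemmas 3–5

*Proof of Lemma 3:* A law $P$ lies in $\mathcal P_\epsilon$ exactly when $\int f(x+d)\,dP\le e^\epsilon\int f\,dP$ for all $|d|\le\Delta$ and all continuous, compactly supported $f\ge0$. It suffices to check countably many pairs $(f,d)$.

We claim that, for some integer $M$, every $P\in\mathcal P_{\epsilon+1/M}$ satisfies
$$\int\min(x^2,M)\,dP\ge V_*-\eta/2.\tag{6}$$
Otherwise choose a counterexample $P_M$ for each $M$. For $M\ge K$ we have $P_M(x^2\ge K)\le V_*/K$, so the sequence is tight. A weak subsequential limit $P$ lies in $\mathcal P_\epsilon$ and satisfies $\int\min(x^2,K)\,dP\le V_*-\eta/2$ for every $K$. Letting $K\to\infty$ contradicts Fact 1.

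Let $\xi=R-\mathcal M(R)$, and let $v$ be a vector with $\|v\|_1\le\Delta$ supported on coordinate $i$. For measurable $f\ge0$, a change of variables gives
$$\mathbb Ef(\xi+v)=\int\pi(x-v)\,\mathbb Ef\big(x-\mathcal M(x-v)\big)\,dx\le e^{\epsilon+\Delta/\tau}\,\mathbb Ef(\xi).$$
Apply this to products of a function of $\xi_1,\dots,\xi_{i-1}$ and a function of $\xi_i$. It follows that the law of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$ lies almost surely in $\mathcal P_{\epsilon+1/M}$. By (6), each variable $\min(\xi_i^2,M)\in[0,M]$ has conditional mean at least $V_*-\eta/2$. The Azuma–Hoeffding inequality finishes the proof. ∎

*Proof of Lemma 4:* Let $u$ be uniform on the current family, with mean $\mu$. Suppose some unit vector $v$ gives $\xi=\langle u-\mu,v\rangle$ a variance above $\gamma$. Since $|\xi|\le2\sqrt L$, we have $\mathbb E|\xi|\ge\gamma/(2\sqrt L)$.

Split the family into $\{\xi>0\}$ and $\{\xi\le0\}$, with weights $p_\pm$ and means $\mu_\pm$. Each part contributes half of $\mathbb E|\xi|$, so $p_\pm\ge\gamma/(8L)$. Moreover,
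$$\sum_\pm p_\pm\|\mu_\pm\|^2-\|\mu\|^2=\sum_\pm p_\pm\|\mu_\pm-\mu\|^2\ge(\mathbb E|\xi|)^2\ge\frac{\gamma^2}{4L}.$$
Passing to one of the parts thus raises the squared norm of the mean by at least $\gamma^2/(4L)$. That quantity never exceeds $L$, so the process stops within $4L^2/\gamma^2$ steps. Each step retains at least a fraction $\gamma/(8L)$ of the family. ∎

*Proof of Lemma 5:* Let $\phi$ be the given function, with error probability at most $\beta^2$, where $0<\beta\to0$. For $T\subseteq[c]$, put $J_T=\{J_i:i\in T\}$ and $Y_T=\sum_{i\in T}x_{J_i}+G$.

Fix $k\in[c]$. The posterior $\Pr[j\in J_T\mid Y_T=y]$ is the same for all $T$ of size $k$. Call $y$ *hard* if this posterior is at most $1-\beta$ for every $j$, and let $h$ be the probability that $Y_T$ is hard. We show that $h\to0$.

The sets $T_l=\{1,\dots,k-1,l\}$, for $k\le l\le c$, cover $[c]$. Given $J_1,\dots,J_{k-1}$ and $G$, the vectors $Y_{T_l}$ are i.i.d. By Jensen's inequality, they are all hard with probability at least $h^{c-k+1}\ge h^c$.

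Let $O_l$ be the event that $Y_{T_l}$ is hard and $\phi(Y)\notin J_{[c]\setminus T_l}$. Both $O_l$ and $\phi(Y)$ are determined by $Y_{T_l}$ and $(J_i)_{i\notin T_l}$. The latter indices are independent of $(J_{T_l},Y_{T_l})$. Conditionally on these data, $\phi$ therefore errs with probability at least $\beta$ whenever $O_l$ holds. Hence $\Pr[O_l]\le\beta$.

If all the $Y_{T_l}$ are hard and the $J_i$ are distinct, then some $O_l$ occurs. Indeed, if $\phi(Y)=J_i$, take $l$ with $i\in T_l$, and if $\phi$ errs, take any $l$. Consequently
$$h^c\le c\beta+c^2/|U|\to0.$$

For every nonempty $T$, the index of largest posterior given $Y_T$ thus belongs to $J_T$ with probability $1-o(1)$. By a union bound, this holds simultaneously for all $2^c-1$ such sets. Start from $Y=Y_{[c]}$, find one index, subtract its vector, and repeat. After $c$ rounds the multiset is recovered. ∎

## References

[1] W. Wang, S. Cui, H. Cui, J. Qiu, S. Yuan, X. Zhu, J. Yu, C. Chen, and X. Yi, "An unbiased and robust privacy-preserving fingerprinting scheme for relational databases," *IEEE Trans. Inf. Forensics Security*, doi: 10.1109/TIFS.2025.3642579.

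[2] T. Ji, E. Ayday, E. Yilmaz, M. Li, and P. Li, "Privacy-preserving database fingerprinting," in *Proc. NDSS*, 2023.

[3] S. Zhang, Y. Zhu, and A. Zeng, "Collusion-resilient privacy-preserving database fingerprinting," *IEEE Trans. Inf. Forensics Security*, vol. 19, pp. 8306–8321, 2024.

[4] Y. Hu, A. Hu, C. Li, P. Li, and C. Zhang, "Towards a privacy protection-capable noise fingerprinting for numerically aggregated data," *Comput. Secur.*, vol. 119, Art. no. 102755, 2022.

[5] Y. Jiang, E. Yilmaz, and E. Ayday, "Robust fingerprint of location trajectories under differential privacy," arXiv:2204.04792.

[6] Q. Geng and P. Viswanath, "The optimal mechanism in differential privacy," arXiv:1212.1186. Journal version: "The optimal noise-adding mechanism in differential privacy," *IEEE Trans. Inf. Theory*, vol. 62, no. 2, 2016.

[7] F. Ergün, J. Kilian, and R. Kumar, "A note on the limits of collusion-resistant watermarks," in *Proc. EUROCRYPT*, 1999.

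[8] G. Tardos, "Optimal probabilistic fingerprint codes," *J. ACM*, vol. 55, no. 2, 2008.

[9] I. J. Cox, J. Kilian, F. T. Leighton, and T. Shamoon, "Secure spread spectrum watermarking for multimedia," *IEEE Trans. Image Process.*, vol. 6, no. 12, 1997.

[10] J. Kilian, F. T. Leighton, L. R. Matheson, T. G. Shamoon, R. E. Tarjan, and F. Zane, "Resistance of digital watermarks to collusive attacks," in *Proc. IEEE ISIT*, 1998.

[11] Y. Wang and P. Moulin, "Capacity and optimal collusion attack channels for Gaussian fingerprinting games," in *Proc. SPIE*, 2007.

[12] P. Moulin, "Optimal Gaussian fingerprint decoders," in *Proc. IEEE ICASSP*, 2009, pp. 1425–1428.

[13] P. Moulin, "Universal fingerprinting: Capacity and random-coding exponents," arXiv:0801.3837.

[14] N. P. Anthapadmanabhan, A. Barg, and I. Dumer, "On the fingerprinting capacity under the marking assumption," arXiv:cs/0612073.

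[15] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *Proc. IEEE FOCS*, 2015.

[16] T. T. Cai, Y. Wang, and L. Zhang, "Score attack: A lower bound technique for optimal differentially private learning," arXiv:2303.07152.

[17] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, no. 5, 2000.
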